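# Replacement Privacy without Doubling the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a record can move a sum twice as far as adding or removing one, and the Gaussian mechanism pays for this with twice the noise. We show that this cost is avoidable under $(\varepsilon,\delta)$-differential privacy. A simple log-concave mechanism is private under replacement with noise scaled to the radius of the domain instead of its diameter. A related construction applies to every adaptive composition of Gaussian and exponential mechanisms on sums. With a matching lower bound, it shows that the two neighboring relations have asymptotically the same optimal error for many copies of any linear workload, when datasets are large and $\delta$ is negligible. For $d$ counting queries the optimal variance is $(1+o(1))\,d\ln(1/\delta)/(4\varepsilon^2)$, one eighth of that of the standard Gaussian mechanism.

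Under concentrated privacy the gap between the relations is real. We give a formula for the sample complexity of many independent copies of any finite estimation task. In the high-privacy limit, replacement costs a factor between $\sqrt2$ and $2$.

## 1 Introduction

Two neighboring relations are in common use in differential privacy. Under *add/remove*, one record is inserted or deleted. Under *replacement*, one record is exchanged for another. A sum of unit vectors has sensitivity 1 under the first and 2 under the second, so the choice changes the variance of the Gaussian mechanism by a factor of 4.

Lebeda [Leb24] found the same gap for $d$ counting queries, although both sensitivities there equal $\sqrt d$. With one noise sample shared by all queries, the noise under add/remove can be scaled to roughly the radius $\sqrt d/2$ of the cube. This suggests a rule: add/remove pays for the radius of the domain, and replacement pays for its diameter. Known optimality results support the rule, but they concern Gaussian noise [Leb24, JY24] or data-independent additive noise [WBP26].

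We ask whether the rule holds when all mechanisms are allowed. Our main result is that it fails for $(\varepsilon,\delta)$-differential privacy.

**Theorem 4.3 (simplified).** *Fix $\varepsilon>0$. Let $d\to\infty$, let the dataset size $n\ge d^3$ be polynomial in $d$, and let $\ln d\ll\ln(1/\delta)\ll d$. Under both neighboring relations, the optimal mean squared error per query for $d$ counting queries is $(1+o(1))\,d\ln(1/\delta)/(4\varepsilon^2)$.*

The table lists the error per query in this regime, in units of $d\ln(1/\delta)/\varepsilon^2$.

| Mechanism | Add/remove | Replacement |
|---|---|---|
| Standard Gaussian | 2 | 2 |
| Correlated Gaussian [Leb24] | 1/2 | 2 |
| Algorithm 1 | 1/2 | 1/2 |
| Optimal (Theorem 4.3) | 1/4 | 1/4 |

The idea is that the two halves of a replacement are not alike. A mechanism cannot know which record might be added to its input, but it knows every record that might be removed. It can therefore thicken its tails until they cover the output distributions of all subsets of its input. One half of the replacement then costs almost nothing, and typical outputs are unaffected.

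Section 3 implements this idea with a log-concave density, with no condition linking $n$ and $\delta$. Section 3.1 gives a stronger but inefficient conversion for a large class of adaptive mechanisms, and Section 4 shows that it is optimal for linear queries. Section 5 shows that the gap between the relations persists under concentrated privacy, both for counting queries and for arbitrary estimation tasks. Sections 6 and 7 discuss related work and open problems.

## 2 Preliminaries

*Setup.* A dataset $X$ is a finite multiset of records, and $X+x$ is the result of adding $x$. For vector records we write $f(X)=\sum_{x\in X}x$. Norms without a subscript are Euclidean. Throughout, $L=\ln(1/\delta)$.

*Differential privacy.* The datasets $X$ and $X+x$ are neighbors under add/remove. The datasets $X+x$ and $X+x'$ are neighbors under replacement. A mechanism is $(\varepsilon,\delta)$-DP if, for all ordered pairs of neighbors and all events $E$,
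$$\Pr[\mathcal M(X)\in E]\le e^\varepsilon\Pr[\mathcal M(X')\in E]+\delta .$$
It suffices that the output densities satisfy $\ln(p_X/p_{X'})\le\varepsilon$ with probability at least $1-\delta$ under $p_X$. For datasets $k$ steps apart, the inequality holds with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$. This is called group privacy.

For fixed $\varepsilon$ and $\delta\to0$, the Gaussian mechanism with sensitivity $\Delta$ needs standard deviation $(1+o(1))\Delta\sqrt{2L}/\varepsilon$ [BW18].

*Sub-Gaussian vectors.* We call $\theta$ sub-Gaussian if $\mathbb E e^{\langle\theta,h\rangle}\le e^{\|h\|^2/2}$ for all $h$. Such a vector has mean zero and covariance at most $I$. It also satisfies $\Pr[\langle\theta,x\rangle\ge t]\le e^{-t^2/2}$ whenever $\|x\|\le1$ and $t>0$.

## 3 Algorithm

We assume that records lie in the unit ball of $\mathbb R^d$. Other domains are handled by centering and scaling. Under replacement the dataset size is public, so the center can be added back exactly. Under add/remove we use the extra coordinate of [Leb24], as in Lemma 4.1.

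> **Algorithm 1: Gaussian mechanism with soft deletions**
>
> **Input:** Records $x_1,\dots,x_n$ with $\|x_i\|\le1$, and parameters $\sigma,t>0$.
>
> 1. Define
> $$U_X(z)=\min_{w\in[0,1]^n}\ \frac{\|z-\sum_iw_ix_i\|^2}{2\sigma^2}+\frac t\sigma\sum_i(1-w_i).$$
> 2. Return a sample from $p_X=e^{-U_X}/Z_X$, where $Z_X=\int e^{-U_X}$.

Forcing every $w_i$ to equal 1 gives the standard Gaussian mechanism. Let $w=w(z)$ be the minimizer of least norm, and write the output as
$$z=\sum_iw_ix_i+\sigma\theta_X(z).$$
We first bound the error.

**Lemma 3.1.** *If $z\sim p_X$, then $\theta_X(z)$ is sub-Gaussian and $\Pr[w_i<1]\le e^{-t^2/2}$ for each $i$.*

*Proof.* Using the weights $w(z)$ at the point $z-\sigma h$ gives
$$U_X(z-\sigma h)\le U_X(z)-\langle\theta_X(z),h\rangle+\|h\|^2/2 .$$
Negating, exponentiating and integrating over $z$ gives $Z_X\ge Z_X\,\mathbb E e^{\langle\theta_X,h\rangle-\|h\|^2/2}$.

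The derivative of the objective in $w_i$ is $-(\langle\theta_X,x_i\rangle+t)/\sigma$. It must be nonnegative if $w_i<1$. In that case $\langle\theta_X,x_i\rangle\le-t$, which has probability at most $e^{-t^2/2}$. ∎

The two directions of the privacy loss now behave differently. Only one depends on $\delta$.

**Lemma 3.2.** *Let $X'=X+x$.*

1. *For every output, $\ln(p_X/p_{X'})\le(t+\frac12)/\sigma+1/(2\sigma^2)$.*
2. *With probability at least $1-\delta$ under $p_{X'}$, $\ \ln(p_{X'}/p_X)\le\sqrt{2L}/\sigma+1/(2\sigma^2)$.*

*Proof.* Giving $x$ weight 0 shows that $U_{X'}\le U_X+t/\sigma$. Giving it weight 1 shows that $U_{X'}(z)\le U_X(z-x)$, so $Z_{X'}\ge Z_X$. Dropping $x$ from the minimizer for $X'$ shows that
$$U_X-U_{X'}\le\frac{\max\{\langle\theta_{X'},x\rangle,0\}}\sigma+\frac1{2\sigma^2}.$$
The last two facts and Lemma 3.1 prove the second claim.

A variable with mean zero and variance at most 1 has expected positive part at most $1/2$. Jensen's inequality therefore gives
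$$\ln\frac{Z_{X'}}{Z_X}\le\mathbb E_{p_{X'}}[U_X-U_{X'}]\le\frac1{2\sigma}+\frac1{2\sigma^2}.$$
Together with $U_{X'}\le U_X+t/\sigma$, this proves the first claim. ∎

**Theorem 3.3.** *Algorithm 1 is $(\varepsilon,\delta)$-DP under both neighboring relations with*
$$\varepsilon=\frac{\sqrt{2L}+t+1/2}{\sigma}+\frac1{\sigma^2}.$$
*Its root mean squared error is at most $\sigma\sqrt d+ne^{-t^2/4}$.*

*Proof.* Lemma 3.2 covers add/remove. For replacement, write $p_{X+x}/p_{X+x'}=(p_{X+x}/p_X)(p_X/p_{X+x'})$ and apply one claim to each factor. The error bound follows from Lemma 3.1 and Minkowski's inequality. ∎

For fixed $\varepsilon$ and $t=o(\sqrt L)$ we may take $\sigma=(1+o(1))\sqrt{2L}/\varepsilon$. This is half of what the Gaussian mechanism needs under replacement. For estimating a mean, the second error term is $e^{-t^2/4}$, so $t$ can be chosen from the target accuracy alone.

**Note for practitioners.** The function $U_X$ is convex and is evaluated by a box-constrained quadratic program, so general log-concave samplers apply. A sampling error of $\gamma$ in total variation adds $(1+e^\varepsilon)\gamma$ to $\delta$. The full factor of 2 is approached only when $\sqrt{2L}$ is much larger than $t$.

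### 3.1 Converting other mechanisms

We identify a dataset with its vector of multiplicities. We write $w+sx$ for the result of adding $s$ to the weight of $x$.

**Definition 3.4.** A mechanism is *$\mu$-smooth* if its output densities extend to positive probability densities $p_w$, indexed by all finitely supported real weight vectors, with the following property. For every $z$, the function $\ln p_w(z)$ is twice continuously differentiable in any finite set of weights, and its second derivative in each direction $v$ is at least $-\mu^2\|v\|_1^2$.

The class contains the following mechanisms.

- The Gaussian mechanism on a sum of vectors in the unit ball is $(1/\sigma)$-smooth.
- The exponential mechanism $p_w(z)\propto\exp(\sum_xw_x\,s(x,z))$ is $\mu$-smooth if each $s(x,\cdot)$ has range at most $2\mu$. Its second derivative is minus a variance.
- An adaptive composition of $\mu_i$-smooth mechanisms is $(\sum_i\mu_i^2)^{1/2}$-smooth, because log-densities add. This includes full-batch noisy gradient descent with clipping.

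Fix a $\mu$-smooth mechanism with $0<\mu\le1$, a bound $n$ on the dataset size, and $\gamma\in(0,1/3]$. Set
$$t=\sqrt{2\ln(n/\gamma)},\qquad a=\sqrt{L+1},\qquad\eta=\mu t,\qquad\varepsilon_1=\mu a+\eta+\mu^2 .$$
We first thicken the tails by defining
$$g_X=\max_{Y\subseteq X}e^{-\eta|X\setminus Y|}p_Y .$$
Then $g_X\ge p_X$ and $g_{X+x}\ge e^{-\eta}g_X$. Although the maximum has exponentially many terms, it adds little mass.

**Lemma 3.5.** *For any weights $w$ and records $x_1,\dots,x_k$ with $k\le n$,*
$$\int\max_{v\in\{0,1\}^k}e^{-\eta\|v\|_1}\,p_{w-\sum_iv_ix_i}\le e^\gamma .$$

*Proof.* Let $\lambda=t/\mu\ge1$, so that $\eta=t^2/\lambda$. Convexity of $s\mapsto\ln p_{w-sx}+\mu^2s^2/2$ at $s=0,1,\lambda$ gives
$$\ln p_{w-x}-\eta\le\Big(1-\frac1\lambda\Big)\ln p_w+\frac1\lambda\Big(\ln p_{w-\lambda x}-\frac{t^2}2\Big).$$
Hence $e^{-\eta}p_{w-x}\le\max\{p_w,\ e^{-t^2/2}p_{w-\lambda x}\}$ for every $w$ and $x$.

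Apply this to one record at a time. The integrand is then at most $\sum_ve^{-t^2\|v\|_1/2}\,p_{w-\lambda\sum_iv_ix_i}$, whose integral is $(1+\gamma/n)^k$. ∎

**Lemma 3.6.** *If $|X|<n$, the integral of $g_{X+x}$ over the set $\{g_{X+x}>e^{\varepsilon_1}g_X\}$ is at most $e^{\gamma-a^2/2}$.*

*Proof.* Let $H_s=\max_{Y\subseteq X}e^{-\eta|X\setminus Y|}p_{Y+sx}$. Then $g_X=H_0$ and $g_{X+x}=\max\{e^{-\eta}H_0,H_1\}$. On the given set, $g_{X+x}=H_1>e^{\varepsilon_1}H_0$.

The function $\ln H_s+\mu^2s^2/2$ is a maximum of convex functions, so it is convex. With $\alpha=1+a/\mu$, it follows that on this set
$$H_1\le H_\alpha\,e^{\alpha(\alpha-1)\mu^2/2}(H_0/H_1)^{\alpha-1}\le H_\alpha\,e^{-(\alpha-1)(\varepsilon_1-\alpha\mu^2/2)}\le H_\alpha\,e^{-a^2/2}.$$
Lemma 3.5 gives $\int H_\alpha\le e^\gamma$. ∎

Next we lower the density wherever an addition is too visible, but never by more than a factor $e^{a^2/2}$. Let $q_\emptyset=g_\emptyset$ and
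$$q_X=\max\Big\{e^{-a^2/2}g_X,\ \min\big\{g_X,\ e^{\varepsilon_1}\min_{x\in X}q_{X-x}\big\}\Big\}.$$
We call the first term of the maximum the *floor*. It is essential that this step preserves the one-sided bound of the first step.

**Lemma 3.7.** *The following hold for datasets of size at most $n$.*

1. *$q_{X+x}\ge e^{-\eta}q_X$ everywhere.*
2. *The integral of $q_{X+x}$ over $\{q_{X+x}>e^{\varepsilon_1}q_X\}$ is at most $e^{\gamma-a^2}$.*
3. *$q_X\ge p_X$ with probability at least $1-\gamma$ under $p_X$.*

*Proof.* (1) Fix an output and use induction on $|X|$. If $q_X$ equals its floor, then $q_{X+x}\ge e^{-a^2/2}g_{X+x}\ge e^{-\eta}q_X$.

Otherwise $q_X\le g_X$, and $q_X\le e^{\varepsilon_1}q_{X-y}$ for all $y\in X$. Every term in the minimum defining $q_{X+x}$ is then at least $e^{-\eta}q_X$. This is immediate for $g_{X+x}$ and $e^{\varepsilon_1}q_X$. For the other terms, induction gives $e^{\varepsilon_1}q_{X-y+x}\ge e^{\varepsilon_1-\eta}q_{X-y}\ge e^{-\eta}q_X$.

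(2) On this set $q_{X+x}$ equals its floor. Since $q_X$ is at least its own floor, $g_{X+x}>e^{\varepsilon_1}g_X$ there. Apply Lemma 3.6.

(3) Let $u_x$ be the derivative of $\ln p_w$ in the weight of $x$, at $w=X$. Smoothness gives $p_{X+sx}\ge p_Xe^{su_x-\mu^2s^2/2}$, and integrating shows that $u_x/\mu$ is sub-Gaussian. So with probability at least $1-\gamma$ we have $u_x\le\eta$ for all $x\in X$. Fix such an output.

Let $J=\lceil a/\mu\rceil$. If $Y\subseteq X$ and $j=|X\setminus Y|\le J$, smoothness gives
$$e^{j\varepsilon_1}g_Y\ge e^{j\varepsilon_1}p_Y\ge p_X\,e^{j(\varepsilon_1-\eta-j\mu^2/2)}\ge p_X\,e^{j\mu a/2}.$$
We deduce $e^{j\varepsilon_1}q_Y\ge p_X$ by downward induction on $j$. For $j=J$ it follows from the floor, since $J\mu a\ge a^2$. For $j<J$ it holds for each term in the minimum defining $q_Y$. The case $j=0$ is the claim. ∎

**Theorem 3.8.** *Let $\mathcal M$ be $\mu$-smooth with $0<\mu\le1$, and let $\gamma\in(0,1/3]$. On datasets of size at most $n$, there is a mechanism within total variation distance $2\gamma$ of $\mathcal M$ on every input that is $(\varepsilon,\delta)$-DP under both relations with*
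$$\varepsilon=\mu\Big(\sqrt{L+1}+2\sqrt{2\ln(n/\gamma)}\Big)+\mu^2+3\gamma .$$

*Proof.* Sample from $q_X/\int q_X$. Since $q_X\le g_X$, Lemmas 3.5 and 3.7 give $1-\gamma\le\int q_X\le e^\gamma$. The normalized density overlaps $p_X$ in mass at least $e^{-\gamma}(1-\gamma)\ge1-2\gamma$.

For every event $E$, Lemma 3.7 gives
$$\int_Eq_{X+x}\le e^{\varepsilon_1}\int_Eq_X+e^{\gamma-a^2}\qquad\text{and}\qquad\int_Eq_X\le e^\eta\int_Eq_{X+x'} .$$
These cover add/remove, and chaining them covers replacement. Since $e^\gamma/(1-\gamma)\le e^{3\gamma}$, the normalized mechanism has parameters $\varepsilon_1+\eta+3\gamma=\varepsilon$ and $e^{3\gamma-a^2}\le\delta$. ∎

The leading term is $\mu\sqrt L$. For the unmodified Gaussian mechanism under replacement it is $2\mu\sqrt{2L}$.

## 4 Optimal error for linear queries

Fix a finite set $K\subset\mathbb R^m$ with at least two points. It represents an arbitrary workload of $m$ linear queries. We consider $d$ copies, so a record lies in $K^d$ and consists of $d$ *blocks*. Counting queries are the case $K=\{0,1\}$. Define
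$$\Gamma=\max_\pi\operatorname{tr}\big(\operatorname{Cov}(\pi)^{1/2}\big),$$
where $\pi$ ranges over distributions on $K$.

Let $\mathrm{err}$ be the infimum over $(\varepsilon,\delta)$-DP mechanisms of $\max_X\mathbb E\|\mathcal M(X)-f(X)\|^2$. Datasets have at most $n$ records under add/remove and exactly $n$ under replacement. Throughout this section $\varepsilon$ is fixed, $d\to\infty$, and
$$n\ge d^3,\qquad\ln n=o(L),\qquad L=o(d).\tag{1}$$

**Lemma 4.1.** *Under either relation, $\mathrm{err}\le(1+o(1))\Gamma^2d^2L/\varepsilon^2$.*

*Proof.* Fix $\kappa>0$. Choose $\pi$ to maximize $\operatorname{tr}(C+\kappa I)^{1/2}$, where $C=\operatorname{Cov}(\pi)$. Let $\Gamma_\kappa$ be the maximum and $c$ the mean of $\pi$.

Moving $\pi$ toward a point mass at $x\in K$ changes $C$ at rate $(x-c)(x-c)^\top-C$. First-order optimality therefore gives
$$(x-c)^\top(C+\kappa I)^{-1/2}(x-c)\le\operatorname{tr}\big((C+\kappa I)^{-1/2}C\big)\le\Gamma_\kappa .$$
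So $\Sigma=\Gamma_\kappa(C+\kappa I)^{1/2}$ has trace $\Gamma_\kappa^2$ and satisfies $\|\Sigma^{-1/2}(x-c)\|\le1$ on $K$.

Transform each block in this way and, as in [Leb24], append a coordinate equal to $d^{1/4}$. Adding Gaussian noise of variance $(d+\sqrt d)/\mu^2$ to the transformed sum is $\mu$-smooth. Estimate block $j$ of $f(X)$ by $\Sigma^{1/2}z_j+c\,z_0/d^{1/4}$, where $z_0$ is the noisy extra coordinate. The mean squared error is $(1+o(1))\Gamma_\kappa^2d^2/\mu^2$.

Apply Theorem 3.8 with $\gamma=1/(n^2L)$. By (1) we can take $\mu=(1-o(1))\varepsilon/\sqrt L$. Project each estimated block onto a ball of radius $O(n)$ containing all possible answers. The change in total variation then adds only $O(\gamma n^2d)=o(d)$ to the error. Finally let $\kappa\to0$. ∎

The lower bound uses a slowly changing chain of records. An accurate answer is correlated with every step of the chain, and we show that privacy forbids this.

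**Lemma 4.2.** *Under either relation, $\mathrm{err}\ge(1-o(1))\Gamma^2d^2L/\varepsilon^2$.*

*Proof.* Fix a small $\tau>0$ such that $1/\tau$ is an integer. Hidden constants may depend on $K,\varepsilon,\tau$. Put
$$V=(1-6\tau)\Gamma^2d^2L/\varepsilon^2,\qquad\sigma=\sqrt{V/d}=\Theta(\sqrt{dL}).$$
Suppose that for infinitely many $d$ some private $\mathcal M$ has error at most $(1-2\tau)V$.

Project its output as in Lemma 4.1 and round it to the integer lattice. For large $d$ the error is still at most $(1-\tau)V$. The vector $\mathbf e=\mathcal M(X)-f(X)$ now lies in a fixed set of size $\exp(O(d\ln n))=\exp(o(d^2))$. By Markov's inequality, $\|\mathbf e\|^2\le V$ with probability at least $\tau$.

*The dataset.* Let $\pi$ attain $\Gamma$, with mean $c$ and covariance $C$. Let $h$ be the largest multiple of $1/\tau$ that is at most $(1-\tau)L/\varepsilon$, and let $G=1+2/\tau^2$.

A *chain* starts at $x^0\sim\pi^d$. For $r=1,\dots,G$, it obtains $x^r$ from $x^{r-1}$ by resampling each block from $\pi$ independently with probability $\tau$. It contributes $k_r$ copies of $x^r$, where $k_r=\tau h$ for $1\le r<G$ and $k_G=h$. The dataset $X$ consists of $d^2$ independent chains, padded to size $n$ with a fixed dummy record. The chains fit by (1).

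For one chain, define
$$\xi^r_j=x^r_j-c-(1-\tau)(x^{r-1}_j-c),\qquad\zeta^r_j=C^{-1/2}\xi^r_j,$$
using the pseudoinverse. The $\xi_j^r$ are bounded martingale differences with covariance $sC$, where $s=2\tau-\tau^2$. The centered sum of the chain is
$$S_j=\sum_{r=1}^Gk_r(x_j^r-c)=h\sum_{r=1}^G\xi_j^r+(1-\tau)h(x_j^0-c).$$
Hence $\mathbb E\langle S_j,\zeta_j^r\rangle=hs\Gamma$, and $\|S_j\|=O(h)=o(\sigma)$.

*The tests.* Given a vector $v$ with $d$ blocks, let $u_j$ be the projection of $v_j$ onto the ball of radius $A\sigma$. The constant $A$ is chosen below. Let $E_r(v)$ be the event that
$$\sum_j\langle u_j,\zeta^r_j\rangle\ge(1-\tau)dhs\Gamma\qquad\text{and}\qquad\sum_ju_j^\top\operatorname{Cov}(\zeta_j^r\mid x_j^{r-1})\,u_j\le(1+\tau)sV .$$

*Accuracy makes the tests pass.* Fix a deterministic $\mathbf e$ with $\|\mathbf e\|^2\le V$, draw one chain, and set $v=\mathbf e+S$. Both sums then have independent terms.

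In the first sum, a block with $\|\mathbf e_j\|\le A\sigma/2$ is unaffected by the projection, so its term has mean $hs\Gamma$. There are at most $4d/A^2$ other blocks. Each has mean $O(h)$ in absolute value, uniformly in $A$, because projection is 1-Lipschitz and $\mathbb E\zeta^r_j=0$. Fix $A$ so large that the total mean is at least $(1-\tau/2)dhs\Gamma$. The standard deviation is $O(\sigma\sqrt d)=o(dh)$.

In the second sum, replacing $u_j$ by the projection of $\mathbf e_j$ changes each term by $o(\sigma^2)$. The resulting sum has mean at most $sV$ and standard deviation $O(\sigma^2\sqrt d)=o(V)$.

By Chebyshev's inequality, the chain passes all $G$ tests with probability $1-o(1)$, uniformly in $\mathbf e$. By Hoeffding's inequality, at least half of the $d^2$ chains pass, except with probability $e^{-\Omega(d^2)}$. A union bound makes this hold simultaneously for every possible $\mathbf e$ with $\|\mathbf e\|^2\le V$. Thus, with the actual error vector of $\mathcal M(X)$, some fixed chain passes all tests with probability at least $\tau/2-o(1)$.

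*Privacy makes the tests fail.* Condition on all other chains. The vector $f(X)-S$ is now fixed, so $v=z-(f(X)-S)$ is a function of the output $z$ alone.

Let $X^r$ keep only the first $r$ groups of the chosen chain. The later groups are removed or replaced by dummy records, according to the relation. Let $a_r$ be the probability that $E_1(v),\dots,E_r(v)$ all hold when $z\sim\mathcal M(X^r)$, with $a_0=1$.

Suppose instead that $z\sim\mathcal M(X^{r-1})$, and condition on $z,x^0,\dots,x^{r-1}$. This determines $E_1,\dots,E_{r-1}$ and the second condition of $E_r$. The terms $\langle u_j,\zeta_j^r\rangle$ are independent, centered and $O(\sigma)$ in size. Since $\sigma dh=o(V)$, Bernstein's inequality bounds the probability of $E_r$ by $e^{-I}$, where
$$I=(1-o(1))\frac{((1-\tau)dhs\Gamma)^2}{2(1+\tau)sV}=(1-o(1))\frac{(1-\tau)^3(1-\tau/2)}{(1+\tau)(1-6\tau)}\,\varepsilon\tau h\ \ge\ (1+\tau)\varepsilon\tau h$$
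for small $\tau$ and large $d$.

Group privacy now gives $a_r\le e^{\varepsilon k_r}(e^{-I}a_{r-1}+h\delta)$. Applying this for the $2/\tau^2$ indices $r<G$ yields $a_{G-1}\le e^{-2\varepsilon h}+Ge^{\varepsilon\tau h}h\delta$. The last step yields
$$a_G\le e^{-\varepsilon h}+(G+1)h\delta e^{\varepsilon h}\le e^{-\varepsilon h}+(G+1)h\delta^\tau=o(1).$$
Since $X^G=X$, this contradicts the passing probability $\tau/2-o(1)$. Letting $\tau\to0$ proves the lemma. ∎

The two lemmas give our main result.

**Theorem 4.3.** *For every finite $K$ with at least two points and every fixed $\varepsilon>0$, in the regime (1),*
$$\mathrm{err}=(1+o(1))\,\frac{\Gamma^2d^2\ln(1/\delta)}{\varepsilon^2}$$
*under both add/remove and replacement.*

For counting queries, $\Gamma=1/2$. For the unit ball of $\mathbb R^d$, the optimal error is likewise $(1+o(1))dL/\varepsilon^2$ under both relations. The upper bound follows from Theorem 3.8 as in Lemma 4.1, and the lower bound follows by restricting to $\{\pm d^{-1/2}\}^d$.

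## 5 Other settings

The savings above come from the tails of the privacy loss. We now show that the gap between the relations returns when the typical loss is also constrained.

Fix $\mu\in(0,1/2]$ and a finite $\omega\ge1/\mu$. Call a mechanism *concentrated* if the Rényi divergences between neighbors satisfy $D_\alpha\le\alpha\mu^2/2$ for $1<\alpha\le\omega$. This is truncated concentrated DP [BDRS18]. Every $\mu$-GDP mechanism, including that of [Leb24], is concentrated.

**Lemma 5.1.** *Let $p_b$, for $b\in\{\pm1\}^d$, be the output densities of a mechanism that is concentrated under replacement, on datasets that differ only in their last record. Let $p$ be their average, and let $p_j^\pm$ be the averages over $b_j=\pm1$. Then*
$$\sum_j\int\frac{(p_j^+-p_j^-)^2}{p}\le(1+O(\sqrt\mu))\,\mu^2 .$$

*Proof.* We have $p_j^+-p_j^-=\mathbb E_b[b_j(p_b-p_{-b})]$. By Bessel's inequality the sum is at most $\mathbb E_b\mathbb E_p(R-R')^2$, where $R=p_b/p$ and $R'=p_{-b}/p$.

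Where $\max\{R,R'\}\le1+\sqrt\mu$, we use $(R-R')^2\le(1+\sqrt\mu)(R-R')\ln(R/R')$. The expectation of $(R-R')\ln(R/R')$ is a sum of two KL divergences, so it is at most $\mu^2$.

Elsewhere we use $(R-R')^2\le\max\{R,R'\}^2$. For $\alpha=1/\mu$, convexity of $p\mapsto p^{1-\alpha}$ gives $\mathbb E_pR^\alpha\le e^{1/2}<2$, and the same holds for $R'$. This region contributes at most $4(1+\sqrt\mu)^{2-1/\mu}=O(\mu^{5/2})$. ∎

**Corollary 5.2.** *If $d\to\infty$ and $n/d\to\infty$, every mechanism for $d$ counting queries that is concentrated under replacement has worst-case mean squared error at least $(1-O(\sqrt\mu)-o(1))\,d^2/\mu^2$.*

*Proof.* Draw the records uniformly and independently. Let $\mathbf e$ be the error vector, let $V=\mathbb E\|\mathbf e\|^2$, and let $b=2x_n-\mathbf 1$. Averaging over the exchangeable records and applying Cauchy–Schwarz gives $|\mathbb E\langle\mathbf e,b\rangle|\le\sqrt{Vd/n}$.

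The vector $v=\mathbf e+b/2$ is determined by the output and the other records. Given these, $b_j$ has mean $(p_j^+-p_j^-)/(2p)$. Cauchy–Schwarz and Lemma 5.1 give
$$\frac d2-\sqrt{Vd/n}\le\mathbb E\langle v,b\rangle\le\Big(\sqrt V+\frac{\sqrt d}2\Big)(1+O(\sqrt\mu))\frac\mu2 .$$
Rearranging proves the claim. ∎

The mechanism of [Leb24] has error $(1+o(1))d^2/(4\mu^2)$ under add/remove. For small $\mu$, its advantage therefore holds against every concentrated mechanism for replacement.

### 5.1 Arbitrary estimation tasks

A task consists of finite sets $\mathcal X,\mathcal Y$, a loss $\ell(P,y)\in[0,1]$ for distributions $P$ on $\mathcal X$, and a target $\beta$. For $d$ copies, the $n$ records are drawn independently from an unknown product $P_1\times\dots\times P_d$. The output must satisfy $\mathbb E\,\ell(P_j,y_j)\le\beta$ for every $j$ and every such product. Privacy must hold on all datasets. Let $N_{\rm add}$ and $N_{\rm rep}$ be the least $n\ge1$ for which a concentrated mechanism succeeds under each relation.

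A *channel* maps $P$ to a distribution $Q(P)$ on $\mathcal Y$ whose entries are strictly positive polynomials in $P$. It is *feasible* if $\sup_P\mathbb E_{y\sim Q(P)}\ell(P,y)<\beta$. We assume that some feasible channel $Q^0$ exists.

Let $s_x$ be the derivative of $Q$ at $P$ in the direction $\mathbf 1_x-P$, where $\mathbf 1_x$ is the point mass at $x$. With the Fisher norm $\|v\|_P^2=\sum_yv_y^2/Q(P)_y$, define
$$J_{\rm add}=\inf_Q\max_P\ \mathbb E_{x\sim P}\|s_x\|_P^2,\qquad J_{\rm rep}=\inf_Q\max_P\max_{(x,x')}\ \mathbb E\|s_x-s_{x'}\|_P^2 .$$
Here $Q$ is feasible and $(x,x')$ ranges over couplings of $P$ with itself. Since $\mathbb Es_x=0$, the independent coupling and the triangle inequality give $2J_{\rm add}\le J_{\rm rep}\le4J_{\rm add}$.

**Theorem 5.3.** *As $d\to\infty$, we have $\mu^2N_{\rm add}^2/d\to J_{\rm add}$. Every limit point of $\mu^2N_{\rm rep}^2/d$ lies between $(1-O(\sqrt\mu))J_{\rm rep}$ and $J_{\rm rep}$.*

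*Proof of the upper bounds.* Fix a feasible $Q$, let $J$ be its value in the relevant formula, and fix $\eta>0$. We need a cost $c(P,x)$, Lipschitz in $P$, with $\mathbb E_{x\sim P}\,c(P,x)\le J+\eta$.

For add/remove, take $c=\|s_x\|_P^2$. For replacement, we require $\|s_x-s_{x'}\|_P^2\le(c(P,x)+c(P,x'))/2$. At each $P$, duality for the coupling problem gives such costs with mean at most $J$. Adding $\eta/2$ makes them valid in a neighborhood, and a Lipschitz partition of unity combines these choices.

Let $n=\lceil\sqrt{d(J+6\eta)}/\mu\rceil$, and let $\hat P_j$ be the empirical distribution of column $j$. Give record $i$ the score $C_i=\frac1d\sum_jc(\hat P_j,x_{ij})-J$. Its *flag* rises linearly from 0 to 1 as $C_i$ goes from $2\eta$ to $3\eta$. Its *weight* falls linearly from 1 to 0 as $C_i$ goes from $4\eta$ to $5\eta$. Let $\Psi$ be the sum of the flags plus $\big||X|-n\big|$. The mechanism has two steps.

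1. If $\Psi+\mathrm{Lap}(n^{1/4})>\sqrt n$, return a fixed output.
2. Otherwise return independent $y_j\sim Q(\tilde P_j)$. Here $\tilde P_j$ is the weighted empirical distribution, padded with a fixed symbol to total weight at least $n/2$.

For accuracy, Hoeffding's inequality and union bounds show that with probability $1-o(1)$ all $\hat P_j$ are within $n^{-1/3}$ of $P_j$ and all $C_i\le2\eta$. So the law of $y_j$ is within $o(1)$ of $Q(P_j)$, and its loss is at most $\beta$ for large $d$.

For privacy, take neighbors $X,X'$. Each common record's score changes by $O(1/|X|)$. Thus $\Psi$ changes by $O(1)$, and so do the weights in $\ell_1$. Step 1 is therefore $(o(1),0)$-DP. Each $\tilde P_j$ moves by $O(1/n)$, so step 2 has divergence $O(d/n^2)=O(1)$. If $\Psi(X)>2\sqrt n$, step 2 runs with probability $o(1)$ and the total divergence is $o(1)$.

If $\Psi(X)\le2\sqrt n$, only $O(\sqrt n)$ records have weight below 1 in either dataset, so the common weights change by $o(1)$ in $\ell_1$. Let $x,x'$ be the differing records and $w,w'$ their weights, with $w'=0$ for add/remove. Taylor expansion gives, uniformly in $\alpha\le\omega$, a divergence in step 2 of
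$$\frac\alpha{2n^2}\sum_j\Big(\|ws_{x_j}-w's_{x'_j}\|_{\hat P_j}^2+o(1)\Big).$$
This sum is at most $d(J+5\eta+o(1))$. Indeed, a record of positive weight has score below $5\eta$, and by convexity it suffices to round each positive weight to 0 or 1. For replacement with one nonzero weight, use $\|s_x\|_P^2\le\mathbb E_{x'\sim P}\|s_x-s_{x'}\|_P^2$. By the choice of $n$, the mechanism is concentrated for large $d$. Now let $\eta\to0$ and optimize over $Q$.

*Proof of the lower bounds.* Let $\mathcal M$ succeed with the optimal $n$, which is $O(\sqrt d)$ by the upper bounds. Let $\mathcal A$ be the compact convex set of algorithms that solve one copy from a multiset of $n$ samples with expected loss at most $\beta$. For $A\in\mathcal A$, let $\bar A(P)$ be its output law on samples from $P$. Let $A_x(P)$ be the law when one sample is fixed to $x$.

An *instance* is a distribution $P$, together with a coupling in the replacement case. Its *leakage* is
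$$2\,\mathbb E_{x\sim P}\,\mathrm{KL}(A_x\|\bar A)\quad\text{(add/remove)},\qquad\mathbb E\sum_y\frac{2(A_x-A_{x'})_y^2}{(A_x+A_{x'})_y}\quad\text{(replacement)}.$$
Both are convex and continuous in $A$. Put $B=\mu^2$ for add/remove, and let $B$ be the bound of Lemma 5.1 for replacement.

Given a finitely supported prior on instances, define $A\in\mathcal A$ as follows. Place the input, in random order, in a uniformly random column $j$. Fill the other columns with samples from independent instances drawn from the prior. Run $\mathcal M$ and return $y_j$.

The average leakage of this $A$ is at most $B/d$. To see this, draw instances for all columns and condition on them and on the first $n-1$ records.

- Under add/remove, the mutual information between the output and the last record is at most $\mu^2/2$, by comparison with the output when that record is absent. The entries of the record are independent, so their individual informations sum to at most this amount.
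- Under replacement, draw a coupled pair in each column and choose the last record's entry from it by a uniform sign. Condition on the pairs and apply Lemma 5.1.

Convexity and data processing give the claim in both cases. By the minimax theorem and compactness, a single $A\in\mathcal A$ has leakage at most $B/d$ on every instance.

Pinsker's inequality, or Cauchy–Schwarz with the independent coupling, now gives $P(x)\|A_x-\bar A\|_1^2=O(1/d)$. To handle rare $x$, move $P$ a fraction $d^{-2/3}$ of the way to $\mathbf 1_x$. This changes $A_x$ and $\bar A$ by $O(nd^{-2/3})$. Hence $\|A_x-\bar A\|_1=O(d^{-1/6})$ for all $P$ and $x$.

Fix $\eta\in(0,1)$. The channel $Q=(1-\eta)\bar A+\eta Q^0$ is feasible, and $Q\ge(1-\eta)A_x$ for large $d$. Its derivatives are $s_x=(1-\eta)n(A_x-\bar A)+\eta s_x^0$. The last term has Fisher norm $O(\sqrt\eta)$ because $Q\ge\eta Q^0$. The leakage bound and the inequality $2\,\mathrm{KL}(p\|q)\ge\sum_y(p_y-q_y)^2/\max\{p_y,q_y\}$ give
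$$\sqrt{J}\le n\sqrt{B/d}+O(\sqrt\eta),$$
where $J$ is $J_{\rm add}$ or $J_{\rm rep}$. Let $d\to\infty$ and then $\eta\to0$. ∎

So whenever $J_{\rm add}>0$, the ratio $N_{\rm rep}/N_{\rm add}$ lies between $\sqrt2$ and $2$ in the limit $d\to\infty$ followed by $\mu\to0$.

## 6 Related work

The starting point of this paper is the mechanism of Lebeda [Leb24], whose extra coordinate we use in Lemma 4.1. Joseph and Yu [JY24] found optimal Gaussian noise for sparse counts. Nikolov and Tang [NT24] studied Gaussian noise for general domains. The quantity $\Gamma$ and its duality with enclosing ellipsoids come from their work. Kulesza, Suresh and Wang [KSW24] compared the two relations for one-dimensional means under pure privacy.

Wei, Bienstock and Polychroniadou [WBP26] proved that, for small $\delta$ and growing dimension, Gaussian noise is optimal among additive noise mechanisms with a given $\ell_2$ sensitivity. Our noise depends on the records themselves. For sums under replacement, Section 4 shows that this freedom is worth a factor of 8 in variance over the Gaussian mechanism.

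Steinke and Ullman [SU16] determined the error of counting queries up to constant factors, by combining fingerprinting codes [BUV14] with repeated records and group privacy. Lemma 4.2 also uses repeated records, and its statistic is a correlation test as in [DSSUV15]. Linking the groups into a chain is what gives the sharp constant.

Envelopes of exponentially discounted densities appear in the extension theorem of [BCSZ18], and deletions from the input are the basis of the shifted inverse mechanism [FDY22]. The sub-Gaussianity of the gradient of a smooth potential, used in Lemmas 3.1 and 3.7, is known in the sampling literature; see [AC24].

Direct-sum questions for private learning were studied in [BNS16]. The random embedding in Theorem 5.3 is standard in information complexity [BJKS04]. Privately testing that the input behaves like an independent sample is also central to [GKK+23].

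## 7 Conclusion and future work

For high-dimensional sums on large datasets with negligible $\delta$, protecting against replacement costs asymptotically nothing beyond add/remove. Under concentrated privacy it has a definite price, which a Fisher information formula determines in the high-privacy limit.

Several questions remain open. The conversion of Theorem 3.8 is neither efficient nor online, and Algorithm 1 is a factor of 2 in variance from optimal. We have not determined the optimal constant for small datasets or for inverse polynomial $\delta$. It would also be useful to combine the conversion with amplification by subsampling, so that it applies to DP-SGD.

## References

- [AC24] J. Altschuler and S. Chewi. Shifted composition II: Shift Harnack inequalities and curvature upper bounds. 2024.
- [BCSZ18] C. Borgs, J. Chayes, A. Smith and I. Zadik. Private algorithms can always be extended. 2018.
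- [BDRS18] M. Bun, C. Dwork, G. Rothblum and T. Steinke. Composable and versatile privacy via truncated CDP. STOC 2018.
- [BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- [BNS16] M. Bun, K. Nissim and U. Stemmer. Simultaneous private learning of multiple concepts. arXiv:1511.08552.
- [BUV14] M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [BW18] B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. ICML 2018.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [FDY22] J. Fang, W. Dong and K. Yi. Shifted inverse: A general mechanism for monotonic functions under user differential privacy. CCS 2022.
- [GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka and C. Zhang. User-level differential privacy with few examples per user. arXiv:2309.12500.
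- [JY24] M. Joseph and A. Yu. Some constructions of private, efficient, and optimal K-norm and elliptic Gaussian noise. COLT 2024.
- [KSW24] A. Kulesza, A. T. Suresh and Y. Wang. Mean estimation in the add-remove model of differential privacy. ICML 2024.
- [Leb24] C. J. Lebeda. Better Gaussian mechanism using correlated noise. arXiv:2408.06853.
- [NT24] A. Nikolov and H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS 2024.
- [SU16] T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.
- [WBP26] Y. Wei, A. Bienstock and A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.
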